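# Pure Endogenous Privacy for Privacy-as-a-Service Markets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a privacy-as-a-service market, data subjects' valuations determine a privacy policy $q$, and the published outputs must protect both data and valuations at the resulting level $\epsilon(q)$. Krehbiel's mechanisms for this problem treat logarithmic and certain power valuations and add a positive term to the privacy parameter $\delta$. This work removes that term. For arbitrary concave valuations truncated at a public cap and any positive nonincreasing $\epsilon(\cdot)$, it gives a market whose $\delta$ equals that of the underlying data analysis, so a purely private analysis yields a purely private market. The market is incentive compatible, budget-balanced in expectation, and Pareto efficient below the cap, and it reproduces the analysis at an explicit privacy level up to any chosen total variation error. For pure analyses of large enough leakage and enough data subjects, this level is nearly the best possible at every valuation profile, in the worst case over analyses. In the regime recommended by Krehbiel, for pure analyses of leakage $o(\sqrt n)$ on $n$ subjects, the same $\epsilon(\cdot)$ supports asymptotically twice the previously claimed level. Two assertions of the earlier theorem, individual rationality and privacy for an arbitrary analysis, are shown to fail as stated. The first is unattainable, and the new market supplies the second.

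**Keywords:** differential privacy, endogenous privacy, mechanism design, public goods

## 1 Introduction

A service that holds its users' data can sell them a privacy guarantee. If the guarantee is differential privacy, its strength is a number $\epsilon$, and a market can set this number by weighing the users' value for privacy against the analyst's cost of inaccuracy. A user's demand for privacy may reveal as much as his data, however. The market must therefore conceal the reports that determine $\epsilon$, and it must do so at the level that those reports determine.

Krehbiel [21] formalized this requirement as *endogenous differential privacy*. Her market selects an efficient policy $q$, pays the analyst with Laplace noise of scale proportional to a function $h(q)$, and runs a given private analysis $\mathcal M_f$ at a level depending on $q$. Let $\Delta$ bound one subject's influence on $q$, and let $\delta_f$ be the additive privacy parameter of $\mathcal M_f$. Her main result [21, Theorem 4.1] asserts endogenous privacy with

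$$\epsilon(q)=\frac{3\Delta}{h(q-\Delta)},\qquad \delta(q)=\delta_f+\exp\left(-\frac1{h'(q-\Delta)}\right).$$

It also asserts incentive compatibility, a balanced budget in expectation, Pareto efficiency for valuations below a cap, and individual rationality when total demand is not too small.

Pure privacy, meaning $\delta=0$, faces an obstacle that a better noise distribution does not remove. The output of an analysis can reveal the level at which it was run, so that level must be randomized. Under pure privacy, a level that is possible on one input is possible on all inputs. A population that buys strong privacy will then sometimes be assigned a level meant for a population that buys none. This work shows how to keep the guarantee in that event, and how much accuracy can be retained while doing so.

### 1.1 Related Works

Ghosh and Roth [13] show that sensitive, unbounded privacy valuations rule out markets that compensate subjects for their data, and [25] extends this to per-database measures of privacy loss. Privacy is treated as a public good in [1]. The parameter $\epsilon$ is chosen by voting in [20] and by decentralized decisions in [2]. The framework of [7] protects a record together with its owner's privacy demand, at a level depending on that record. The closest work is [21], whose model, privacy definition, allocation rule and charges we use. Those charges come from the public goods mechanisms of [8, 15]. We know of no later strengthening of the main theorem of [21].

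Pure endogenous privacy is a form of metric privacy [6]. Optimal extensions of binary-valued mechanisms under edge-dependent privacy parameters are given in [27], and unbiased mechanisms with record-dependent guarantees in [4, 12]. Several works transform general mechanisms into purely private ones with a fixed $\epsilon$. The extension theorem of [3] loses a factor of two, and [22] purifies approximate privacy by randomized post-processing. Nearest to our technique is [26, Lemma 5.1], which mixes a mechanism with a dominating reference distribution using an input-dependent weight. There the privacy cost of the weight adds to that of the mechanism. We also use a dominating reference, but we clip the log-density output by output. The two main costs then combine as a maximum, which is what gives the right leading constant.

The other ingredients are adaptations of known tools. Levels are chosen by the exponential mechanism [23] with a score modeled on [11], and our treatment of $\delta_f>0$ follows the idea of propose-test-release [9]. The analyst's payment uses smooth sensitivity [24]. That polynomially tailed noise can approach Laplace variance in that framework is due to [17]. The lower bounds use packing [16], the Chapman–Robbins argument [5], and payoff equivalence for Groves mechanisms [14, 18].

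### 1.2 Overview

Two quantities govern accuracy. The first is the *leakage* $L$ of a pure analysis, which is at most the logarithm of its number of outputs. The second describes the valuation profile $\mathbf v$. Raise the subjects' valuations to the cap one at a time, in the order that spends privacy most slowly, and record $\epsilon(q)$ after each step until the recorded values total $\Lambda$. Their average is the *effective level* $\bar\epsilon(\mathbf v,\Lambda)$.

**Theorem 1.1** (Theorem 4.1, informal)**.** For concave valuations truncated at a cap, any positive nonincreasing $\epsilon(\cdot)$, and any private analysis $\mathcal M_f$, there is an $(\epsilon,\delta_f)$-endogenously private market that is incentive compatible, budget-balanced in expectation, and Pareto efficient below the cap. Up to a chosen total variation error $\beta$, it publishes $\mathcal M_f$ run at level at least $\rho\,\bar\epsilon(\mathbf v,\Lambda)$. The factor $\rho$ can be made arbitrarily close to 1 by accepting a noisier payment. If $\delta_f=0$ and $L$ is large, then $\Lambda\approx L/\rho$.

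Section 3 proves lower bounds showing that the effective level is the right benchmark when $L$ is large and there are enough subjects. Corollary 4.6 gives the exact conditions.

For a direct comparison, take the regime recommended in [21]: logarithmic valuations with coefficients $\Theta(1)$, unit cost $c=\Theta(1)$, $\Delta=\ln n$, and $h(x)=\sqrt{x+\Delta}$. Suppose that either $\delta_f=0$ and $L=o(\sqrt n)$, or $\delta_f\ge 1/\mathrm{poly}(n)$. Write $\theta_0=\Delta/h(q-\Delta)$ and $s_0=\sqrt2\,c\,h(q)$. Section 4.5 gives the following with $\beta=1/n$.

| | Asserted in [21] | Here, same $\epsilon$ | Here, same accuracy |
|---|---|---|---|
| $\epsilon(q)$ | $3\theta_0$ | $3\theta_0$ | $2\theta_0$ |
| $\delta(q)-\delta_f$ | $\exp(-1/h'(q-\Delta))$ | $0$ | $0$ |
| Level of $\mathcal M_f$, at least | $\theta_0$ | $(2-o(1))\theta_0$ | $(1-o(1))\theta_0$ |
| Payment standard deviation, at most | $s_0$ | $(1+o(1))s_0$ | $(1+o(1))s_0$ |

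The new market has three costs. It may publish a failure symbol with probability at most $\beta$, its payment noise has polynomial tails, and in the pure case it evaluates the density of $\mathcal M_f$ at one point.

We do not obtain the individual rationality asserted in [21]. Section 3.4 shows that no truthful, efficient market that covers its cost can have it. We prove a subject-by-subject guarantee instead. On logarithmic valuations our policy and charges equal those of [21], so no subject's utility changes.

## 2 Preliminaries

We write $\mathbb R^+=[0,\infty)$, $x^+=\max(0,x)$, and $\mathrm{sd}$ for standard deviation. For a concave function $v$, $v'$ is the right derivative, which may be infinite at 0. Vectors are *neighbors*, written $\sim$, if they differ in at most one row.

Two distributions are *$(t,\delta)$-close* if each gives every event at most $e^t$ times the probability given by the other, plus $\delta$. We say *$t$-close* when $\delta=0$. Two nonnegative numbers are $t$-close if each is at most $e^t$ times the other. If $\pi,\pi'\le 1/2$ are $t$-close, then $\pi'-\pi\le(e^t-1)\pi'\le(e^t-1)(1-\pi')$. By symmetry,

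$$\pi,\pi'\le 1/2 \text{ are } t\text{-close}\quad\Longrightarrow\quad 1-\pi,\ 1-\pi' \text{ are } t\text{-close}.\tag{1}$$

An *analysis* $\mathcal M_f$ is a family of mechanisms $\mathcal M_f^\theta:\mathcal D^n\to\mathcal R$, indexed by a *level* $\theta>0$. Each $\mathcal M_f^\theta$ is $(\theta,\delta_f)$-differentially private [10], meaning that its outputs on neighbors are $(\theta,\delta_f)$-close. Here $\delta_f\in[0,1)$ is fixed, and the analysis is *pure* if $\delta_f=0$. Our market only uses levels up to a number $\epsilon_{\max}$ defined below.

**Definition 2.1** (Leakage)**.** A pure analysis has *leakage at most $L$* if for each $\theta\le\epsilon_{\max}$ there is a probability measure $\nu_\theta$ with respect to which every $\mathcal M_f^\theta(\mathbf d)$ has density at most $e^L$.

This is a bound on maximal leakage in the sense of [19]. A finite range gives $L=\ln|\mathcal R|$. The Laplace mechanism on a counting query has $L=\ln(1+n\epsilon_{\max}/2)$, by normalizing the upper envelope of its densities. Every pure analysis has leakage at most $n\epsilon_{\max}$, by taking $\nu_\theta$ to be its output on one fixed database.

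## 3 Lower Bounds for Endogenous Privacy Markets

This section introduces the quantities that limit a purely private market. Section 4 builds a market from the same quantities.

### 3.1 A Model with Concave Valuations

There are $n\ge2$ data subjects. Subject $i$ has verifiable data $d_i\in\mathcal D$ and reports a valuation $v_i\in\mathcal V$. A policy $q\ge0$ costs the analyst $cq$, where $c>0$ is public. A mechanism selects $q$, charges subject $i$ an amount $p_i$, pays the analyst $P$, and publishes $R\in\mathcal R\cup\{\bot\}$. A subject with true valuation $v_i^*$ has utility $v_i^*(q)-p_i$. As in [21], the observable output is $(R,P)$. The market properties are defined in Appendix A.

Let $\mathcal V$ be any family of continuous, concave, nondecreasing functions on $\mathbb R^+$ that vanish at 0. We assume that it contains a *cap* $b$ with $b'(x)\to0$ as $x\to\infty$, and that it is closed under the truncation

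$$\bar v(x)=\int_0^x\min\{v'(y),b'(y)\}\,dy.$$

Call $v$ *capped* if $v=\bar v$. The policy and charges of interest are

$$q(\mathbf v)=\min\Big\{x\ge0:\sum_i\bar v_i'(x)\le c\Big\},\tag{2}$$

$$p_i(\mathbf v)=c\,q(\mathbf v)-\sum_{j\ne i}\bar v_j(q(\mathbf v))+\max_{x\ge0}\Big(\sum_{j\ne i}\bar v_j(x)-\frac{n-1}ncx\Big).\tag{3}$$

Let $q_{-i}$ be a maximizer in (3).

The *logarithmic family* of [21] consists of the functions $v_i(x)=\lambda_i\ln(1+x)$ with $\lambda_i\ge0$, and has cap $b(x)=c\Delta\ln(1+x)$. For this family, $q=(\sum_i\bar\lambda_i/c-1)^+$ with $\bar\lambda_i=\min(\lambda_i,c\Delta)$, so one subject changes $q$ by at most $\Delta$. In general we assume no such sensitivity bound.

Fix a nonincreasing function $\epsilon:\mathbb R^+\to(0,\infty)$. Put $q_{\max}=q(b,\dots,b)$, $\epsilon_{\max}=\epsilon(0)$ and $\epsilon_{\min}=\epsilon(q_{\max})$.

**Definition 3.1** (Endogenous privacy [21])**.** A mechanism with policy rule $q(\cdot)$ is *$(\epsilon,\delta)$-endogenously private* if, for all $(\mathbf d,\mathbf v)\sim(\mathbf d',\mathbf v')$, the two laws of $(R,P)$ are $(\epsilon(q(\mathbf v)),\delta(q(\mathbf v)))$-close.

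When $\delta$ is constant, this says that the laws are $(w(\mathbf v,\mathbf v'),\delta)$-close, where

$$w(\mathbf v,\mathbf v')=\min\{\epsilon(q(\mathbf v)),\ \epsilon(q(\mathbf v'))\}.$$

**Definition 3.2** (Accuracy)**.** A mechanism *achieves level $\theta$ with error $\beta$ at $\mathbf v$* if there is a distribution over levels $\theta'\ge\theta$ such that, for every $\mathbf d$, the law of $R$ on $(\mathbf d,\mathbf v)$ is within total variation distance $\beta$ of the corresponding mixture of the $\mathcal M_f^{\theta'}(\mathbf d)$.

Such a mechanism inherits every high-probability accuracy guarantee that $\mathcal M_f$ has at all levels $\theta'\ge\theta$, with failure probability larger by at most $\beta$.

### 3.2 The Effective Privacy Level

A *walk* from $\mathbf v$ is a sequence $\mathbf v=\mathbf v^0\sim\mathbf v^1\sim\cdots$. Its $j$th step has weight $w(\mathbf v^{j-1},\mathbf v^j)$. Its *cost* at an integer time $s$ is the total weight of its first $s$ steps, and we interpolate linearly between integers. Let $F_{\mathbf v}(s)$ be the infimum of the cost at time $s$ over all walks from $\mathbf v$.

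A *raising walk* orders the subjects, replaces the $j$th subject's valuation by $b$ at step $j\le n$, and stays in place afterward.

**Lemma 3.3.**

(a) $F_{\mathbf v}(s)$ is attained by a raising walk. The function $F_{\mathbf v}$ is continuous, concave and strictly increasing, and $s\epsilon_{\min}\le F_{\mathbf v}(s)\le s\epsilon_{\max}$.

(b) Let $\mathbf v\sim\mathbf v'$ and $w=w(\mathbf v,\mathbf v')$. Then $F_{\mathbf v}(s)\le ws$, and

$$|F_{\mathbf v}(s)-F_{\mathbf v'}(s')|\le w\qquad\text{for all } s,s'\ge0\text{ with }|s-s'|\le1.$$

*Proof.* (a) Given a walk, order the subjects by the time their valuation first changes, with unchanged subjects last. Let $(\mathbf u^j)$ be the raising walk for this order. Both $\mathbf v^{j-1}$ and $\mathbf v^j$ agree with $\mathbf v$ outside the first $\min(j,n)$ subjects. By (2), both have policy at most $q(\mathbf u^j)$. The $j$th weight of the given walk is therefore at least $\epsilon(q(\mathbf u^j))$, which is the $j$th weight of the raising walk.

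The weights along a raising walk are nonincreasing and lie in $[\epsilon_{\min},\epsilon_{\max}]$. Its cost has all the stated properties, and so does the minimum over the finitely many raising walks.

(b) The walk alternating between $\mathbf v$ and $\mathbf v'$ has cost $ws$. Prefixing a walk from $\mathbf v'$ with the step from $\mathbf v$ gives $F_{\mathbf v}(s)\le F_{\mathbf v}(s'+1)\le w+F_{\mathbf v'}(s')$. The other direction is symmetric. □

In part (b), changing the profile and the time *together* costs only $w$. This will let a subject change his valuation and his data at a single privacy cost.

**Definition 3.4** (Effective level)**.** For $\Lambda>0$, let $\bar\epsilon(\mathbf v,\Lambda)=\Lambda/F_{\mathbf v}^{-1}(\Lambda)$.

By Lemma 3.3, $\epsilon_{\min}\le\bar\epsilon(\mathbf v,\Lambda)\le\epsilon(q(\mathbf v))$.

For the payment we use a weighted form of smooth sensitivity. Let $\mathrm{dist}(\mathbf v,\mathbf u)$ be the infimum of the total weight of finite walks from $\mathbf v$ to $\mathbf u$, and set

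$$\sigma_\gamma(\mathbf v)=\sup_{\mathbf u\sim\mathbf u'}\frac{|q(\mathbf u)-q(\mathbf u')|}{w(\mathbf u,\mathbf u')}\,e^{-\gamma\,\mathrm{dist}(\mathbf v,\mathbf u)}\ \le\ \frac{q_{\max}}{\epsilon_{\min}}.$$

For $\mathbf v\sim\mathbf v'$ with weight $w$, the definition and the triangle inequality give

$$|q(\mathbf v)-q(\mathbf v')|\le w\,\sigma_\gamma(\mathbf v),\qquad \sigma_\gamma(\mathbf v')\le e^{\gamma w}\sigma_\gamma(\mathbf v).\tag{4}$$

### 3.3 Lower Bounds on Accuracy

Both bounds below concern an arbitrary mechanism with policy rule (2) whose privacy function is a multiple $t\epsilon$ of the given one.

**Theorem 3.5.** For every $L\ge3$ and $m\in[n]$, there is a pure analysis of leakage at most $L$ with the following property. If a $(t\epsilon,0)$-endogenously private mechanism with policy rule (2) achieves level $L/m$ with error $1/8$ at a profile $\mathbf v$, then

$$t\,F_{\mathbf v}(m)\ge L-3.$$

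*Proof.* Let $N=\lfloor e^L\rfloor-1$ and $\mathcal D=\mathcal R=\{0,\dots,N\}$. For $r\in[N]$, let $n_r$ count the rows equal to $r$, and put

$$s_r=\Big(\min\Big\{n_r,\ m-\sum_{r'\in[N]\setminus\{r\}}n_{r'}\Big\}\Big)^+.$$

One row changes each $s_r$ by at most 1. Also $\sum_rs_r\le m$, because if some $s_r>0$ then $s_r\le m-\sum_{r'\ne r}n_{r'}\le m-\sum_{r'\ne r}s_{r'}$.

Let $\mathcal M_f^\theta$ output each $r\in[N]$ with probability $e^{\theta s_r}/(2(e^{\theta m}+N))$, and output 0 otherwise. Convexity gives $e^{\theta s_r}\le1+(s_r/m)(e^{\theta m}-1)$, so the nonzero outputs have total probability at most $1/2$. By (1), $\mathcal M_f^\theta$ is $(\theta,0)$-differentially private. Its leakage is at most $\ln(N+1)\le L$.

Take a raising walk attaining $F_{\mathbf v}(m)$. Let $I$ be its first $m$ subjects and $\mathbf u$ its profile after $m$ steps. Let $\mathbf d^r$ equal $r$ on $I$ and 0 elsewhere. For $\theta\ge L/m$ we have $e^{\theta m}\ge N$, so $\mathcal M_f^\theta(\mathbf d^r)=r$ with probability at least $1/4$. The market therefore publishes $r$ on $(\mathbf d^r,\mathbf v)$ with probability at least $1/8$.

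Follow the raising walk, setting each subject's data to 0 in the step that raises his valuation. For every $r$ this leads through neighbors to the same input $(\mathbf 0,\mathbf u)$. On that input, each $r\in[N]$ has probability at least $e^{-tF_{\mathbf v}(m)}/8$. Hence $tF_{\mathbf v}(m)\ge\ln(N/8)$, and $N\ge e^L-2\ge8e^{L-3}$. □

**Theorem 3.6.** Let $0<t\le1/\epsilon_{\max}$. Suppose a $(t\epsilon,0)$-endogenously private mechanism with policy rule (2) has $\mathrm E[P]=cq$ on all inputs. Then on every input $(\mathbf d,\mathbf v)$,

$$\mathrm{sd}(P)\ge\frac{c\,\sigma_{t/2}(\mathbf v)}{2t}.$$

*Proof.* Fix $\mathbf d$ and assume that $P$ has finite variance at $\mathbf v$. Applying privacy along walks to the nonnegative variable $(P-cq(\mathbf v))^2$ gives, for every $\mathbf u$,

$$\mathrm{Var}_{\mathbf v}(P)\ge e^{-t\,\mathrm{dist}(\mathbf v,\mathbf u)}\,\mathrm{Var}_{\mathbf u}(P).$$

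Let $\mathbf u\sim\mathbf u'$ have weight $w$, and let $X$ be the likelihood ratio of the law of $P$ at $\mathbf u'$ to its law at $\mathbf u$. Then $\mathrm E_{\mathbf u}[X]=1$ and $|X-1|\le e^{tw}-1\le2tw$. Thus

$$c\,|q(\mathbf u')-q(\mathbf u)|=\big|\mathrm E_{\mathbf u}[(X-1)(P-cq(\mathbf u))]\big|\le2tw\,\mathrm{sd}_{\mathbf u}(P).$$

Combine the two displays and take the supremum over $\mathbf u\sim\mathbf u'$. □

A cap is also necessary for pure privacy. Privacy bounds $\mathrm E|P|$ uniformly over the neighbors of any fixed input. Without truncation, one logarithmic valuation can make the efficient policy arbitrarily large, so $\mathrm E[P]=cq$ would fail.

### 3.4 Two Corrections

**Privacy.** Mechanism 2 of [21] runs $\mathcal M_f$ at level $\Delta/h(q-\Delta)$ and appeals to composition. Differential privacy says nothing about runs at two different levels, however. The analysis that ignores its data and outputs $\theta$ is pure. With this analysis, $R$ reveals the level exactly, so neighbors assigned different levels have disjoint output distributions. This contradicts any guarantee with $\delta(q)<1$. The privacy assertion of [21, Theorem 4.1] therefore does not hold for arbitrary $\mathcal M_f$.

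**Individual rationality.** The same theorem asserts individual rationality for logarithmic valuations whenever $c\le\sum_i\bar\lambda_i/e$. Taking $x=q$ in (3) shows that

$$p_i\ge cq/n.\tag{5}$$

A subject with valuation zero thus has negative utility whenever $q>0$. (The calculation in [21, Lemma C.2] subtracts $\sum_{j\ne i}\bar\lambda_j$ once too often.) The classical payoff equivalence argument shows that different charges cannot help.

**Theorem 3.7.** Let $\mathcal V$ be convex. Consider an incentive compatible mechanism that, on capped profiles, is Pareto efficient and has $\mathrm E[\sum_ip_i]\ge c\,\mathrm E[q]$. For every $\mathbf d$ and capped $y_0\in\mathcal V$, there is a subject $i$ with the following property. If all other subjects have valuation $y_0$ and $i$ has any capped valuation $y_1$, then the expected utility of $i$ is at most his utility under (2) and (3).

The proof is in Appendix B. In the logarithmic family with $(n-1)\Delta\ge e$, take $y_0=b$ and $y_1=0$. This profile satisfies $c\le\sum_i\bar\lambda_i/e$, and by (5) subject $i$ has negative expected utility under every such mechanism. In particular, the unqualified individual rationality left open in [21, Appendix C] cannot be combined with the other market properties while the analyst's cost is covered.

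## 4 Pure Endogenous Privacy Markets

The market below takes its policy and charges from (2) and (3). It privately selects a level close to the effective level and runs the analysis there. For a pure analysis it then passes the result through a filter. The filter almost always accepts when the selected level is appropriate, and it preserves privacy even when the level is not.

### 4.1 A Class of Markets for Concave Valuations

Choose a share $\alpha>0$ of the privacy budget for the payment, a slack $\eta>0$, and an error $\beta\in(0,1)$, subject to

$$\rho:=1-\alpha-7\eta>0.$$

Let $J=1+\lfloor\eta^{-1}\ln(\epsilon_{\max}/\epsilon_{\min})\rfloor$. If $\mathcal M_f$ is pure, let $L$ bound its leakage. Define

$$\Lambda=\begin{cases}\max\left\{\dfrac{L+\ln(4/\beta)}{\rho},\ \dfrac2{\eta^2}\ln\dfrac{3J}\beta\right\}&\text{if }\delta_f=0,\\[2ex] \dfrac2{\eta^2}\ln\dfrac{3J}{\beta\delta_f}&\text{if }\delta_f>0.\end{cases}\tag{6}$$

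The mechanism also uses the public constants

$$a=1-\alpha-3\eta,\qquad \gamma=\eta^2/2,\qquad k=3+1/\eta,\qquad K=3/\beta,$$

$$T=(1-\eta)\Lambda,\qquad \Lambda_0=(1-3\eta)\Lambda,\qquad m_j=\frac{e^{\eta j}\,T}{\epsilon_{\max}}\quad(0\le j\le J).$$

The candidate levels are $\theta_j=a\Lambda_0/m_j\le\epsilon_{\max}$ for $j\in[J]$.

---

**Mechanism 1** Filtered Privacy Market

**Inputs:** database $\mathbf d\in\mathcal D^n$, valuations $\mathbf v\in\mathcal V^n$, and cost $c>0$.

1. Select $q=q(\mathbf v)$ by (2), and charge each subject $p_i(\mathbf v)$ by (3).
2. Draw $Z$ with density proportional to $(1+|x|/k)^{-k}$. Set $P=c\,(q+\sigma_\gamma(\mathbf v)Z/\alpha)$.
3. Draw $j\in[J]$ with probability proportional to $e^{-\eta\psi_j/2}$, where
$$\psi_j=\max\{0,\ F_{\mathbf v}(m_{j-1})-T,\ T-F_{\mathbf v}(m_j)\}.$$
4. If $\delta_f>0$, set $R=\bot$ with probability $\beta/2$, and otherwise draw $R$ from $\mathcal M_f^{\theta_j}(\mathbf d)$.
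5. If $\delta_f=0$, let $\nu=\nu_{\theta_j}$, and let $\mu_{\mathbf d}\le e^L$ be the density of $\mathcal M_f^{\theta_j}(\mathbf d)$ with respect to $\nu$.
   - Draw $r$ from $\nu$ with probability $1/(1+K)$, and otherwise from $\mathcal M_f^{\theta_j}(\mathbf d)$.
   - Compute $\ell(r)=\ln(1+K\mu_{\mathbf d}(r))$ and $\phi(r)=\min\{\ell(r),\ aF_{\mathbf v}(\ell(r)/\theta_j)\}$.
   - Compute $z=(F_{\mathbf v}(m_j)-\Lambda_0)^+$ and $g=1-\tfrac12e^{-\eta z}$.
   - Set $R=r$ with probability $g\,e^{\phi(r)-\ell(r)}$, and otherwise set $R=\bot$.
6. Publish $R$ and pay the analyst $P$.

---

**Theorem 4.1.** Fix any $\mathcal V$ and cap $b$ as in Section 3.1, any nonincreasing $\epsilon:\mathbb R^+\to(0,\infty)$, any analysis $\mathcal M_f$, and $\alpha,\eta,\beta$ as above. Then Mechanism 1 has the following properties.

1. It is $(\epsilon,\delta_f)$-endogenously private. In particular, $\delta=0$ when $\mathcal M_f$ is pure.
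2. At every $\mathbf v$, it achieves level $\rho\,\bar\epsilon(\mathbf v,\Lambda)$ with error $\beta$.
3. On every input, $\mathrm E[P]=cq$ and $\mathrm{sd}(P)\le\sqrt2\,(1+3\eta)\,c\,\sigma_\gamma(\mathbf v)/\alpha$.
4. It is incentive compatible, budget-balanced in expectation, and Pareto efficient on capped profiles. It is individually rational for each subject $i$ with $\bar v_i(q_{-i})\ge cq_{-i}/n$.

We analyze the choice of level in Lemma 4.2, the statistic in Lemmas 4.3 and 4.4, and the payment in Lemma 4.5. Part 4 is Lemma B.1. Throughout, $(\mathbf d,\mathbf v)\sim(\mathbf d',\mathbf v')$ are neighbors and $w=w(\mathbf v,\mathbf v')$. A prime on a quantity computed by the mechanism denotes its value on the second input.

### 4.2 Selecting the Level

Call $j$ *good* for $\mathbf v$ if $\psi_j\le\eta\Lambda$.

**Lemma 4.2.** The laws of $j$ on the two inputs are $\eta w$-close. The selected $j$ is good except with probability at most $Je^{-\eta^2\Lambda/2}$. Every good $j$ satisfies

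$$F_{\mathbf v}(m_j)\ge\Lambda_0+\eta\Lambda\qquad\text{and}\qquad\theta_j\ge\rho\,\bar\epsilon(\mathbf v,\Lambda).$$

*Proof.* By Lemma 3.3(b), $|\psi_j-\psi_j'|\le w$. Corresponding sampling weights are $\eta w/2$-close, as are their sums. This proves the first claim.

Lemma 3.3(a) and the choice of $J$ give $F_{\mathbf v}(m_0)\le T\le F_{\mathbf v}(m_J)$. So some index has $\psi_j=0$ and sampling weight 1. Each index that is not good has sampling weight below $e^{-\eta^2\Lambda/2}$, which proves the second claim.

If $j$ is good, then $F_{\mathbf v}(m_j)\ge T-\eta\Lambda=\Lambda_0+\eta\Lambda$ and $F_{\mathbf v}(m_{j-1})\le T+\eta\Lambda=\Lambda$. The latter gives $m_j\le e^\eta F_{\mathbf v}^{-1}(\Lambda)$. Hence

$$\theta_j\ge a(1-3\eta)e^{-\eta}\,\bar\epsilon(\mathbf v,\Lambda)\ge(a-4\eta)\,\bar\epsilon(\mathbf v,\Lambda)=\rho\,\bar\epsilon(\mathbf v,\Lambda).\qquad\square$$

### 4.3 Filtering for Endogenous Privacy

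The next lemma is the main step. Its privacy claim holds for every $j$, including those for which $\theta_j$ is far larger than $\epsilon(q)$.

**Lemma 4.3** (Pure analyses)**.** Let $\delta_f=0$. Conditioned on any $j\in[J]$, the laws of $R$ on the two inputs are $(a+\eta)w$-close. Conditioned on a good $j$, the law of $R$ is within total variation distance $\beta/2$ of $\mathcal M_f^{\theta_j}(\mathbf d)$.

*Proof.* The proposal $r$ has density $e^\ell/(1+K)$ with respect to $\nu$. So $R$ has density $ge^\phi/(1+K)$ on $\mathcal R$, and

$$\Pr[R=\bot]=1-g\Gamma,\qquad\text{where }\ \Gamma=\frac1{1+K}\int e^\phi\,d\nu\le1.$$

*Step 1: if $z>0$, then $\phi=\ell$ and $\Gamma=1$.* By (6),

$$0\le\ell\le\ln(1+3e^L/\beta)\le L+\ln(4/\beta)\le\rho\Lambda\le a\Lambda_0=\theta_jm_j.$$

Thus $\ell/\theta_j\in[0,m_j]$. Since $F_{\mathbf v}$ is concave, $F_{\mathbf v}(0)=0$, and $F_{\mathbf v}(m_j)>\Lambda_0$, we get

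$$aF_{\mathbf v}(\ell/\theta_j)\ge\frac{a\,\ell}{\theta_jm_j}F_{\mathbf v}(m_j)\ge\ell.$$

*Step 2: $|\phi-\phi'|\le aw$ almost everywhere.* Privacy of $\mathcal M_f^{\theta_j}$ makes $\mu_{\mathbf d}$ and $\mu_{\mathbf d'}$ $\theta_j$-close $\nu$-almost everywhere, so $|\ell-\ell'|\le\theta_j$. Lemma 3.3(b) then gives

$$|aF_{\mathbf v}(\ell/\theta_j)-aF_{\mathbf v'}(\ell'/\theta_j)|\le aw.\tag{7}$$

If $\theta_j\le aw$, both arguments of the minimum defining $\phi$ change by at most $aw$, and so does the minimum.

If $\theta_j>aw$, Lemma 3.3(b) gives $aF_{\mathbf v}(\ell/\theta_j)\le aw\ell/\theta_j\le\ell$, and likewise on the primed input. The second argument then attains the minimum on both inputs, and (7) applies.

*Step 3: outputs in $\mathcal R$.* Lemma 3.3(b) gives $|z-z'|\le w$. The numbers $\frac12e^{-\eta z}$ and $\frac12e^{-\eta z'}$ are $\eta w$-close and at most $1/2$, so $g$ and $g'$ are $\eta w$-close by (1). With Step 2, the two densities on $\mathcal R$ are $(a+\eta)w$-close.

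*Step 4: the output $\bot$.* We have the identity

$$1-g\Gamma=e^{-\eta z}\,(1-\Gamma/2).$$

For $z=0$ it holds because $g=1/2$. For $z>0$ it holds because $\Gamma=1$ by Step 1. By Step 2, $\Gamma$ and $\Gamma'$ are $aw$-close, so $1-\Gamma/2$ and $1-\Gamma'/2$ are $aw$-close by (1). The two probabilities of $\bot$ are therefore $(a+\eta)w$-close. This proves the privacy claim.

For accuracy, a good $j$ has $z\ge\eta\Lambda$. By Step 1, the proposal is rejected with probability $1-g\le\frac12e^{-\eta^2\Lambda}\le\beta/6$. It is drawn from $\nu$ with probability at most $\beta/3$. These total at most $\beta/2$. □

When $\delta_f>0$, neither a filter nor a leakage bound is needed.

**Lemma 4.4** (Approximate analyses)**.** Let $\delta_f>0$. The unconditional laws of $R$ on the two inputs are $((a+\eta)w,\delta_f)$-close.

*Proof.* If $j$ is good for $\mathbf v$, Lemmas 4.2 and 3.3(b) give $\theta_j\le aF_{\mathbf v}(m_j)/m_j\le aw$. For such $j$, the conditional laws of $R$ are $(aw,(1-\beta/2)\delta_f)$-close, because Step 4 of the mechanism runs the analysis only with probability $1-\beta/2$. By Lemma 4.2 and (6), the other indices have total probability at most $\beta\delta_f/3$ on the first input.

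Sum over $j$, using that the laws of $j$ are $\eta w$-close. For every event $E$,

$$\Pr[R\in E]\le e^{(a+\eta)w}\Pr[R'\in E]+(1-\beta/2)\delta_f+\beta\delta_f/3.$$

The additive terms total less than $\delta_f$. Exchanging the inputs gives the reverse inequality. □

### 4.4 Paying the Analyst

**Lemma 4.5.** The laws of $P$ on the two inputs are $(\alpha+\eta)w$-close. Moreover, $\mathrm E[Z]=0$ and $\mathrm{sd}(Z)\le\sqrt2(1+3\eta)$.

*Proof.* Let $s=\sigma_\gamma(\mathbf v)/\alpha$. If $s=0$, then (4) gives $s'=0$ and $q=q'$, so the two payments are equal. Otherwise $s,s'>0$. Up to a constant depending only on $k$, the log-density of $P/c$ at $x$ is

$$(k-1)\ln s-k\ln(ks+|x-q|).$$

This expression is $(1/s)$-Lipschitz in $q$, and its derivative with respect to $\ln s$ lies in $[-1,k-1]$. Change $q$ first and $s$ second. By (4), the total change is at most

$$\alpha w+(k-1)\gamma w=(\alpha+\eta/2+\eta^2)w\le(\alpha+\eta)w.$$

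The variable $Z$ is symmetric with density $\frac{k-1}{2k}(1+|x|/k)^{-k}$. Integration gives

$$\mathrm E[Z^2]=\frac{2k^2}{(k-2)(k-3)}\le\frac{2k^2}{(k-3)^2}=2(1+3\eta)^2.\qquad\square$$

*Proof of Theorem 4.1.* By Lemmas 4.2–4.4, the laws of $R$ are $((a+2\eta)w,\delta_f)$-close in both cases. On each input, $P$ is independent of $R$. By Lemma 4.5, the laws of $(R,P)$ are $((a+\alpha+3\eta)w,\delta_f)$-close. Since $a+\alpha+3\eta=1$, this proves part 1.

For part 2, use the distribution of $\theta_j$ conditioned on $j$ being good. It does not depend on $\mathbf d$, and by Lemma 4.2 it is supported on levels at least $\rho\,\bar\epsilon(\mathbf v,\Lambda)$. The index fails to be good with probability at most $\beta/3$. Given a good index, the total variation error is at most $\beta/2$, by Lemma 4.3 if $\delta_f=0$ and by construction otherwise. The total is less than $\beta$.

Part 3 follows from Lemma 4.5, and part 4 is Lemma B.1. □

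### 4.5 Optimality and the Choice of Parameters

We first compare Mechanism 1 with the lower bounds. A competitor matching its guarantee on the statistic can lower $\epsilon$ only by a fraction $\alpha+9\eta$. A competitor with strictly less payment noise can lower $\epsilon$ only by a constant factor.

**Corollary 4.6.** Fix any profile $\mathbf v$, and consider competing mechanisms with policy rule (2).

(a) Let $\delta_f=0$, $\beta\le1/8$, $L\ge\max\{2\eta^{-2}\ln(3J/\beta),\ \epsilon_{\max}/\eta\}$, and $F_{\mathbf v}(n)\ge\Lambda$. There is a pure analysis of leakage at most $L$ such that every $(t\epsilon,0)$-endogenously private mechanism achieving level $\rho\,\bar\epsilon(\mathbf v,\Lambda)$ with error $\beta$ at $\mathbf v$ has
$$t\ge1-\alpha-9\eta.$$

(b) Let $\eta^2\le\min\{\alpha/5,\ 1/\epsilon_{\max}\}$. Every $(\eta^2\epsilon,0)$-endogenously private mechanism with $\mathrm E[P]=cq$ on all inputs has payment variance at $\mathbf v$ at least that of Mechanism 1.

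*Proof.* (a) Let $m=\lceil F_{\mathbf v}^{-1}(\Lambda)\rceil\in[n]$. Then $\rho\,\bar\epsilon(\mathbf v,\Lambda)\ge L/m$ and $F_{\mathbf v}(m)\le\Lambda+\epsilon_{\max}$. The hypotheses imply $\Lambda=(L+\ln(4/\beta))/\rho$ and $\max\{3,\ln(4/\beta)\}\le\eta^2L$. Theorem 3.5 gives

$$t\ge\frac{L-3}{\Lambda+\epsilon_{\max}}\ge\rho\,\frac{1-\eta^2}{1+\eta+\eta^2}\ge\rho(1-2\eta)\ge1-\alpha-9\eta.$$

(b) Theorem 3.6 with $t=\eta^2$ gives $\mathrm{sd}(P)\ge2.5\,c\,\sigma_\gamma(\mathbf v)/\alpha$. Since $\eta<1/7$, we have $\sqrt2(1+3\eta)<2.5$. □

The condition $F_{\mathbf v}(n)\ge\Lambda$ holds at every profile once $n\epsilon_{\min}\ge\Lambda$.

We next specialize to privacy functions of the form used in [21], where $A=3$.

**Corollary 4.7.** Suppose one subject changes $q$ by at most $\Delta>0$, as in the logarithmic family. Let $h:\mathbb R^+\to(0,\infty)$ be nondecreasing, and extend it by $h(x)=h(0)$ for $x<0$. For $A>1$, set $\epsilon(x)=A\Delta/h(x-\Delta)$ and $\alpha=1/A$. Let $q=q(\mathbf v)$, and suppose $h$ is $\kappa$-Lipschitz on $[q,\infty)$ with $0<\kappa\le A\eta^2/2$. Then at $\mathbf v$, Mechanism 1 achieves level

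$$(A-1-7A\eta)\,e^{-\kappa\Lambda/A}\,\frac\Delta{h(q)}$$

with error $\beta$, and $\mathrm{sd}(P)\le(1+3\eta)\sqrt2\,c\,h(q)$.

*Proof.* The $j$th step of any walk from $\mathbf v$ has weight at least $\epsilon(q+j\Delta)\ge A\Delta/(h(q)+\kappa\Delta(j-1))$. Therefore

$$F_{\mathbf v}(s)\ge\int_0^s\frac{A\Delta\,dy}{h(q)+\kappa\Delta y}=\frac A\kappa\ln\Big(1+\frac{\kappa\Delta s}{h(q)}\Big).$$

Inverting and using $e^x-1\le xe^x$ gives $\bar\epsilon(\mathbf v,\Lambda)\ge e^{-\kappa\Lambda/A}A\Delta/h(q)$. The claim on the level follows because $A\rho=A-1-7A\eta$.

For the payment, define

$$\hat h(y)=\sup_{0\le x\le q_{\max}}\big(h(x)-\gamma A(x-y)^+\big),\qquad S(\mathbf u)=\hat h(q(\mathbf u))/A.$$

The function $\hat h$ is $\gamma A$-Lipschitz and is at least $h$ on $[0,q_{\max}]$. Since $\kappa\le\gamma A$, it also satisfies $\hat h(q)=h(q)$.

Any neighbors $\mathbf u\sim\mathbf u'$ have weight $w\ge A\Delta/h(q(\mathbf u))\ge\Delta/S(\mathbf u)$. It follows that

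$$|q(\mathbf u)-q(\mathbf u')|\le wS(\mathbf u),\qquad S(\mathbf u')\le S(\mathbf u)+\gamma\Delta\le e^{\gamma w}S(\mathbf u).$$

Chaining the second inequality gives $S(\mathbf u)\le e^{\gamma\,\mathrm{dist}(\mathbf v,\mathbf u)}S(\mathbf v)$. With the first, this yields $\sigma_\gamma(\mathbf v)\le S(\mathbf v)=h(q)/A$. Now apply part 3 of Theorem 4.1. □

To obtain the table in Section 1.2, take $\Delta=\ln n$, $h(x)=\sqrt{x+\Delta}$, and $c,\lambda_i=\Theta(1)$. Then $q=\Theta(n)$, we may take $\kappa=h'(q)=\Theta(n^{-1/2})$, and $h(q-\Delta)/h(q)\to1$. Choose $\eta=n^{-1/5}$ and $\beta=1/n$, so that $\kappa\le A\eta^2/2$ for large $n$. Since $\epsilon_{\max}/\epsilon_{\min}\le\sqrt n$, we have $\ln J=O(\ln n)$.

For a pure analysis, $\Lambda=O(L+n^{2/5}\ln n)$. For $\delta_f\ge1/\mathrm{poly}(n)$, $\Lambda=O(n^{2/5}\ln n)$. Under the assumptions of the table, $\kappa\Lambda\to0$ in both cases. Its last two columns are Corollary 4.7 with $A=3$ and $A=2$.

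The effective level is not always close to $\epsilon(q)$. With the same $h$ and all valuations zero, the $j$th step of a raising walk has weight $\Theta(\sqrt{\Delta/j})$ for $j\le n$. Hence $\bar\epsilon(\mathbf 0,\Lambda)=\Theta(\Delta/\Lambda)$ for $F_{\mathbf 0}(1)\le\Lambda\le F_{\mathbf 0}(n)$, while $\epsilon(0)=\Theta(\sqrt\Delta)$. Theorem 3.5 shows that pure privacy forces this decline with leakage.

For logarithmic valuations the mechanism is explicit. Raising subjects in increasing order of $\bar\lambda_i$ maximizes every intermediate policy, so sorting computes $F_{\mathbf v}$. Lemma 4.5 uses only (4), so in the setting of Corollary 4.7 the function $S$ may replace $\sigma_\gamma$. The filter needs one sample and one density evaluation.

## 5 Open Questions

For pure analyses, Mechanism 1 evaluates a density. It would be useful to know whether the effective level can be reached using only samples from $\mathcal M_f$ and $\nu_\theta$. For general concave valuations, we have also not given efficient algorithms for $F_{\mathbf v}$ and $\sigma_\gamma$.

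Our lower bounds treat the statistic and the payment separately, and the bound on the statistic is sharp only for large leakage. The exact joint tradeoff remains open, as does the necessity of the term $\eta^{-2}\ln(3J/\beta)$ in (6).

## A Market Properties

The following notions are those of [21]. Expectations are over the mechanism's randomness.

**Definition A.1** (Incentive compatibility)**.** For every database and all reports of the others, each subject maximizes $\mathrm E[v_i^*(q)-p_i]$ by reporting his true valuation $v_i^*$.

**Definition A.2** (Individual rationality)**.** A mechanism is individually rational for subject $i$ on an input if $\mathrm E[v_i(q)-p_i]\ge0$ there.

**Definition A.3** (Expected balanced budget)**.** On every input, $\mathrm E[\sum_ip_i-P]\ge0$.

**Definition A.4** (Pareto efficiency)**.** A policy is Pareto efficient for $\mathbf v$ if it attains

$$W(\mathbf v)=\max_{x\ge0}\Big(\sum_iv_i(x)-cx\Big).$$

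Because utilities are linear in money, this is equivalent to the usual formulation. A larger surplus can be divided so that everyone gains. Conversely, a maximal surplus with charges summing to the cost leaves no way to help one subject without harming another.

## B Market Proofs

**Lemma B.1.** Mechanism 1 satisfies part 4 of Theorem 4.1.

*Proof.* The policy (2) is the least maximizer of the concave function $\sum_i\bar v_i(x)-cx$, so it is Pareto efficient on capped profiles. By (5) and Lemma 4.5, $\sum_ip_i\ge cq=\mathrm E[P]$.

For incentive compatibility, fix the other reports. Up to a term that he cannot affect, subject $i$ has utility $G(q)$, where

$$G(x)=v_i^*(x)+\sum_{j\ne i}\bar v_j(x)-cx$$

is concave. Let $x^*=\inf\{x\ge0:G'(x)\le0\}\in[0,\infty]$, and let $q^b$ be the policy when $i$ reports $b$. Every report produces a policy in $[0,q^b]$.

Under the truthful report, the inequality in (2) holds at $x$ exactly when $G'(x)\le0$ or $b'(x)+\sum_{j\ne i}\bar v_j'(x)\le c$. The truthful report therefore produces $\min(x^*,q^b)$, which maximizes $G$ on $[0,q^b]$. This argument does not require $v_i^*$ to be capped.

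Finally, $v_i\ge\bar v_i$, so the utility of a truthful subject is at least

$$W(\bar{\mathbf v})-\Big(\sum_{j\ne i}\bar v_j(q_{-i})-\frac{n-1}ncq_{-i}\Big)\ \ge\ \bar v_i(q_{-i})-\frac{cq_{-i}}n.$$

The last step evaluates the objective defining $W(\bar{\mathbf v})$ at $q_{-i}$. □

*Proof of Theorem 3.7.* Fix $\mathbf d$. At the profile $(y_0,\dots,y_0)$, the charges cover the cost in expectation, so total expected utility is at most $W(y_0,\dots,y_0)$. Choose a subject $i$ whose expected utility is at most $W(y_0,\dots,y_0)/n$.

For $s\in[0,1]$, the valuation $y_s=(1-s)y_0+sy_1$ is capped and belongs to $\mathcal V$. Consider the profile in which $i$ has $y_s$ and everyone else has $y_0$. Let $U(s)$ be the expected utility of $i$, let $W(s)$ be the maximal surplus, and let $H(s)=\mathrm E[y_1(q)-y_0(q)]$. The last quantity is finite, because $b'\to0$ makes efficient policies on capped profiles uniformly bounded.

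Incentive compatibility and efficiency give, respectively,

$$U(s')\ge U(s)+(s'-s)H(s),\qquad W(s')\ge W(s)+(s'-s)H(s)$$

for all $s,s'\in[0,1]$. For $s<s'$, both $U(s')-U(s)$ and $W(s')-W(s)$ thus lie between $(s'-s)H(s)$ and $(s'-s)H(s')$. Summing over a partition of $[0,1]$ into $N$ equal intervals shows that $U(1)-U(0)$ and $W(1)-W(0)$ differ by at most $(H(1)-H(0))/N$. Letting $N\to\infty$ shows that they are equal.

Since $U(0)\le W(0)/n$, we conclude that

$$U(1)\le W(1)-\frac{n-1}nW(0).$$

When all other subjects report $y_0$, the maximum in (3) equals $\frac{n-1}nW(0)$. The right-hand side is therefore exactly the utility of $i$ under (2) and (3). □
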